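# EXACT MODE COUNTS FOR MOMENT-MATCHED RATIOS OF NORMAL MEAN MIXTURES

Claude

*Autonomous unpublished manuscript*

Let $g$ be a mixture of $k\ge2$ normal densities on $\mathbb R^d$ with a common covariance matrix and affinely independent means. Divide $g$ by the single normal density that has the same mean and covariance. We prove that the ratio has exactly $k$ modes, one for each component, when directions along which it is constant are ignored. The weights are arbitrary and no separation between the means is needed. Roeder (1994) obtained the case $k=2$. The count can fail for affinely dependent means, and it can fail if the divisor is widened. For the same class of mixtures, we deduce an exact mode count for the likelihood gradient function and a $k$-component extension of the classical criterion for bimodality. On the line, we show that the ratio of a $(p+1)$-component normal mean mixture to a $p$-component one with larger component variance and the same first $2p$ moments has exactly $p+1$ modes.

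*Key words and phrases.* Mixtures, modes, method of moments, ratio function, gradient function, total positivity.

**1. Introduction.** Write $\phi(x;\mu,\Sigma)$ for the normal density on $\mathbb R^d$. A normal mean mixture with $k$ components has density

$$g(x)=\sum_{j=1}^k\pi_j\,\phi(x;\mu_j,\Sigma),\tag{1}$$

where the weights $\pi_j$ are positive, the means $\mu_j$ are distinct and $\Sigma$ is an unknown positive definite matrix. The mean of $g$ is $\bar\mu=\sum\pi_j\mu_j$, and its covariance is

$$T=\Sigma+B,\qquad B=\sum\pi_j(\mu_j-\bar\mu)(\mu_j-\bar\mu)'.$$

One would like to read $k$ from the shape of $g$, but counting the modes of $g$ errs in both directions. Nearby components merge into one mode, while $k\ge3$ components at the vertices of a regular simplex can produce $k+1$ modes [Edelsbrunner, Fasy and Rote (2013)]. Ray and Lindsay (2005) describe where the modes can lie. The general upper and lower bounds of Améndola, Engström and Haase (2020) on their number are far apart, and the bound for three components was still being improved by Okuno and Kabata (2026).

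In one dimension, exact results come from comparing $g$ with a simpler density fitted by moments. Extending Shaked (1980), Lindsay and Roeder (1997) counted the sign changes of the difference between a mixture and its $p$-component moment fit. They also drew attention to the *ratio function*

$$R(x)=\frac{g(x)}{\phi(x;\bar\mu,T)}.\tag{2}$$

Roeder (1994) had shown that $R$ is bimodal for every univariate mixture (1) with $k=2$, including those for which $g$ is unimodal. The sign changes then place both modes above 1. We know of no corresponding theorem for more than two components.

We prove the following (Theorems 4.3 and 4.4). *If $k\ge2$ and the means in (1) are affinely independent, then $R$ has exactly $k$ modes, and $R>1$ at each of them. At the $j$th mode the posterior probability of component $j$ exceeds $\max(\pi_j,1-\pi_j)$.* When $k<d+1$, the modes are parallel flats (Section 2.1). Affine independence requires $k\le d+1$, and in that range it holds for almost every choice of means. The divisor in (2) uses only the first two moments of $g$. Yet the division separates all components, however strongly they overlap, and leaves no extra mode. Moment matching is the exact threshold for this: the count holds with $\Sigma+tB$ in place of $T$ when $0<t\le1$, and it fails for some mixtures whenever $t>1$.

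Two other methods rest on a related use of second moments. Anandkumar et al. (2014) obtain the components as local maxima of a whitened cubic form, whose construction uses spherical components. Brubaker and Vempala (2008) whiten and reweight the data, and require small overlap. Neither assumption is made here.

Section 2 transfers the problem to the simplex of posterior probabilities. Section 3 treats the line, where a $p$-component divisor is used and total positivity is available. Section 4, which is independent of Section 3, proves the main result. It also shows that the regions where $R>1$ do not count the components in higher dimensions, so it is the modes and not the sign pattern that generalize. Section 5 gives applications to the modes of $g$ itself, to the likelihood gradient function and to kernel estimates with a fixed bandwidth.

## 2. Background.

2.1. *The models and their modes.* Let $k\ge2$. For $t>0$ define

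$$R_t(x)=g(x)/\phi(x;\bar\mu,\Sigma+tB),$$

so that $R=R_1$. Ratios of densities are unchanged by affine changes of variable, so we may take $\bar\mu=0$ and $\Sigma=I$. Let $L$ be the span of the means. The numerator and denominator of $R_t$ each factor into a density on $L$ and the standard normal density on $L^\perp$. Hence $R_t$ depends only on the projection of $x$ on $L$. In the original coordinates, it depends only on the discriminant scores $(\mu_i-\mu_j)'\Sigma^{-1}x$.

A *mode* of $R_t$ is a local maximum of this function on $L$, and Hessians are also taken on $L$. Viewed in $\mathbb R^d$, a mode is a flat parallel to $L^\perp$. The same factorization shows that the modes of $g$ are those of its marginal density on $L$. We therefore work in *standard form*: $\bar\mu=0$, $\Sigma=I$ and $L=\mathbb R^d$. Then $B$ is invertible, and $d=k-1$ if the means are affinely independent.

Call a critical point *stable* if the Hessian there is negative semidefinite. Every mode is stable. A mode is *nondegenerate* if the Hessian is negative definite. In these definitions it makes no difference whether $R_t$ or $\log R_t$ is used.

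2.2. *Passage to the simplex.* In standard form,

$$\log R_t(x)=c_t+K(x)-\tfrac12x'C^{-1}x,\tag{3}$$

where

$$K(x)=\log\sum\pi_je^{\mu_j'x-|\mu_j|^2/2},\qquad C=I+(tB)^{-1},\qquad c_t=\tfrac12\log\det(I+tB).$$

We also allow $t=\infty$, with $R_\infty=g$, $C=I$ and the appropriate constant $c_\infty$. The posterior probabilities of the components are

$$q_j(x)=\pi_j\exp\{\mu_j'x-|\mu_j|^2/2-K(x)\}.$$

For a probability vector $q$, put

$$m(q)=\sum q_j\mu_j,\qquad V(q)=\sum q_j(\mu_j-m(q))(\mu_j-m(q))'.$$

With $q=q(x)$, differentiation of (3) gives

$$\nabla\log R_t(x)=m(q)-C^{-1}x,\qquad\nabla^2\log R_t(x)=V(q)-C^{-1}.\tag{4}$$

On the open simplex $\mathcal S$ of positive probability vectors, define

$$F(q)=\frac1{2t}\Big(\sum\frac{q_j^2}{\pi_j}-1\Big)-\sum q_j\log\frac{q_j}{\pi_j}-\frac12\operatorname{tr}V(q).\tag{5}$$

Derivatives on $\mathcal S$ are taken along *contrasts*, that is, vectors $v$ with $\sum v_j=0$.

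The next lemma combines the ridgeline parameterization of Ray and Lindsay (2005) with the duality of Toland (1979). For equal weights and a regular simplex of means, $-F$ is, up to a constant, the free energy of the Curie–Weiss–Potts model [Ellis and Wang (1990)].

LEMMA 2.1. *Let the means be affinely independent and let $0<t\le\infty$. In standard form, $x\mapsto q(x)$ maps the critical points of $\log R_t$ one-to-one onto those of $F$. At corresponding points, $\log R_t=c_t+F$, and one Hessian is negative definite (semidefinite) if and only if the other is.*

PROOF. By affine independence, the $k-1$ log odds $\log(q_j(x)/q_k(x))$ form an invertible affine function of $x$. Thus $x\mapsto q(x)$ is a bijection onto $\mathcal S$. Likewise, $v\mapsto z=\sum v_j\mu_j$ is a bijection from the contrasts onto $\mathbb R^{k-1}$.

Given $q\in\mathcal S$ and a contrast $v$, there is a vector $b$ with $v_j/q_j=b'(\mu_j-m(q))$ for all $j$. Then $z=V(q)b$, and so

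$$z'V(q)^{-1}z=\sum v_j^2/q_j.\tag{6}$$

Applying (6) at $\pi$ to the contrast $q-\pi$ gives $m'B^{-1}m=\sum q_j^2/\pi_j-1$, where $m=m(q)$. Therefore

$$F(q)=\tfrac12m'Cm-\sum q_j\{\log(q_j/\pi_j)+\tfrac12|\mu_j|^2\}.\tag{7}$$

At $q=q(x)$, the expression in braces equals $\mu_j'x-K(x)$. The derivative of $F$ along $v$ is thus $z'(Cm-x)$. It vanishes for all $v$ exactly when $x=Cm$, which by (4) is the condition for $x$ to be critical. In that case (7) equals $K(x)-\frac12x'C^{-1}x$.

By (6) and (7), the second derivative along $v$ is $z'\{C-V(q)^{-1}\}z$. Inversion reverses the order of positive definite matrices, so comparison with (4) finishes the proof. □

**3. Univariate models.** In this section $g(x;Q)=\int f(x;\theta)\,dQ(\theta)$, where $x$ and $\theta$ are real and the integrals are finite. The kernel $f$ is strictly totally positive: all minors of $(f(x_i;\theta_l))$ are positive when the arguments are increasing. One-parameter exponential families have this property [Karlin (1968)].

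For a function or sequence $a$, let $M(a)$ be the supremum of those $n$ for which there are points $y_1<z_1<y_2<\cdots<z_{n-1}<y_n$ with

$$a(z_l)<\min\{a(y_l),a(y_{l+1})\},\qquad l=1,\dots,n-1.$$

If $a$ is positive and real analytic on $\mathbb R$ and tends to 0 in both tails, then $M(a)$ is its number of modes. The proof of the following lemma is the corner cutting argument of geometric design [Goodman and Micchelli (1988)].

LEMMA 3.1. *If $Q$ has $k$ support points, then $M\{g(\cdot;Q)/g(\cdot;P)\}\le k$ for every mixing distribution $P$.*

PROOF. Suppose that $x_1<\cdots<x_{2k+1}$ exhibit $M\ge k+1$. The mean of an integrable random vector lies in the convex hull of its range. So we can replace $P$ by a finitely supported distribution without changing the values $g(x_i;P)$. Let $\theta_1<\theta_2<\cdots$ list the union of the two supports, and let $b$ and $c$ be the weight vectors of $Q$ and $P$. With $J=(f(x_i;\theta_l))$, the ratios in question are $(Jb)_i/(Jc)_i$.

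A last row can be appended to $J$ without losing strict total positivity, by choosing its entries from left to right, each sufficiently large. The same holds for columns. We may thus assume that $J$ is square, padding $b$ and $c$ with zeros if needed. Adding a small constant to every entry of $c$ preserves the strict inequalities, so we may also assume $c>0$.

A nonsingular matrix with nonnegative minors is a product of positive diagonal matrices and of matrices that add a nonnegative multiple of one coordinate to an adjacent coordinate [Whitney (1952) and Loewner (1955)]. Apply the factors of $J$ successively to both $b$ and $c$, and follow the sequence of coordinatewise ratios. It starts with only $k$ nonzero terms, so $M\le k$ initially.

A diagonal factor leaves the sequence unchanged. Any other factor replaces one term by a value between that term and a neighbor. This amounts to inserting an intermediate value between the two and then deleting a term. Deletion cannot increase $M$. Nor can insertion, because the inserted term can be replaced by its larger neighbor when it serves as a $y_l$, and by its smaller neighbor when it serves as a $z_l$. Hence $M\le k$ at the end, a contradiction. □

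Now let $g(x;Q,\tau)$ denote the normal mean mixture with mixing distribution $Q$ and component variance $\tau$.

THEOREM 3.2. *Let $Q$ have $k>p$ support points. Suppose that $Q_p$ has $p$ support points, that $\tau_p>\tau$, and that $g(\cdot;Q,\tau)$ and $g(\cdot;Q_p,\tau_p)$ have the same first $2p$ moments. Then*

$$g(x;Q,\tau)/g(x;Q_p,\tau_p)$$

*has at least $p+1$ and at most $k$ modes. If $k=p+1$, it has exactly $p+1$ modes, all above 1, and exactly $p$ local minima, all below 1.*

PROOF. The denominator is a mixture with component variance $\tau$, whose mixing distribution is the convolution of $Q_p$ with $N(0,\tau_p-\tau)$. The ratio is analytic and tends to 0 in both tails. Lemma 3.1 gives the upper bound.

For the lower bound we argue as in Lindsay and Roeder (1997). The difference of the two densities is orthogonal to all polynomials of degree at most $2p$. No such polynomial can match it in sign, so it has at least $2p+1$ sign changes. It is negative in both tails, so it has at least $2p+2$. Thus the ratio makes at least $p+1$ excursions above 1, separated by values below 1, and each contains a mode.

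If $k=p+1$, there are no other modes. There is then exactly one local minimum between consecutive modes, and none in the tails. □

REMARK. The existence of the moment fit is a hypothesis. For example, when $p=2$ no fit exists for a symmetric $Q$ with positive fourth cumulant; compare Wu and Yang (2020).

Lemma 3.1 also sharpens Theorem 3.2 of Lindsay and Roeder (1997) for one-parameter models. There $g(\cdot;P)-g(\cdot;Q_p)$ has $2p$ sign changes in the order $(+,-,\dots,-,+)$, and the lemma then yields $M\{g(\cdot;Q_p)/g(\cdot;P)\}=p$.

**4. Multivariate normal mean mixtures with unspecified covariance.** Total positivity has no role in this section. We study a slight generalization of (5). Let $\mu_1,\dots,\mu_k$, $k\ge2$, be distinct points of a Euclidean space, and let $u_1,\dots,u_k$ be positive numbers with $\sum u_j\le1$. On $\mathcal S$ put

$$G(q)=\sum\Big\{\frac{q_j^2}{2u_j}-q_j\log\frac{q_j}{u_j}\Big\}-\frac12\operatorname{tr}V(q).\tag{8}$$

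If $u=t\pi$ with $t\le1$, then $G-F$ is constant.

Write $r_j=q_j/u_j$ and $a_j=\mu_j-m(q)$. The first derivative of $G$ along a contrast $v$ is

$$\sum v_j\{r_j-\log r_j-\tfrac12|a_j|^2\},\tag{9}$$

and the second derivative is

$$\mathcal H(v)=\sum\Big(\frac1{u_j}-\frac1{q_j}\Big)v_j^2+\Big|\sum v_ja_j\Big|^2.\tag{10}$$

Say that $q$ has *type $j$* if $q_j>u_j$ and $q_i<u_i$ for all $i\ne j$.

As the parameters vary, a mode can appear or disappear only at a stable point with a singular Hessian. The central step is to show that no such point exists.

LEMMA 4.1. *Every stable critical point of $G$ has a type, and the Hessian there is negative definite.*

PROOF. Let $q$ be stable. If $q_i\ge u_i$ and $q_l\ge u_l$ for two different indices, then $\mathcal H(e_i-e_l)\ge|\mu_i-\mu_l|^2>0$, where $e_i$ denotes a coordinate vector. So there is at most one such index. Since $\sum q_i\ge\sum u_i$, the point $q$ has a type, say $j$. For the rest of this proof, sums over $i$ omit $j$.

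Put $h_l=|1/u_l-1/q_l|>0$ for each $l$, and

$$\delta=q_j-u_j,\qquad\kappa=\frac{1-\delta}{1+\delta},\qquad A=\sum_i\frac{|a_i|^2}{h_i},\qquad E=\sum_i\frac1{h_i}.$$

Both $\delta$ and $\kappa$ lie in $(0,1)$.

We first bound $a_j$. Since $q_ja_j=-\sum_iq_ia_i$, the Cauchy–Schwarz inequality gives $q_j^2|a_j|^2\le A\sum_iq_i^2h_i$. Using it again, with $\sum_iu_i\le1-u_j$,

$$\sum_iq_i^2h_i=\sum_i\Big(q_i-\frac{q_i^2}{u_i}\Big)\le(1-q_j)-\frac{(1-q_j)^2}{1-u_j}=\frac{(1-q_j)\delta}{1-u_j}.$$

Also $q_j^2h_j=q_j\delta/u_j$. The numbers $q_j$ and $1-u_j$ have sum $1+\delta$, so their product is at most $(1+\delta)^2/4$. Hence

$$\frac{|a_j|^2}{h_j}\le A\,\frac{u_j(1-q_j)}{q_j(1-u_j)}=A\Big\{1-\frac{\delta}{q_j(1-u_j)}\Big\}\le\kappa^2A.\tag{11}$$

Next we use the fact that $q$ is critical. By (9), there is a real number $\gamma$ with

$$|a_l|^2+\gamma=2(r_l-1-\log r_l),\qquad l=1,\dots,k.$$

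The function

$$2(r-1-\log r)-\frac{(r-1)^2}r=r-\frac1r-2\log r$$

vanishes at 1 and has derivative $(1-1/r)^2$, so it has the sign of $r-1$. Moreover, $(r_l-1)^2/r_l=h_l|q_l-u_l|$. It follows that

$$\frac{|a_i|^2+\gamma}{h_i}<u_i-q_i\quad(i\ne j),\qquad\frac{|a_j|^2+\gamma}{h_j}>\delta.$$

Sum the first inequalities, noting that $\sum_i(u_i-q_i)\le\delta$, and insert (11) in the last. We obtain

$$\gamma E<\delta-A,\qquad\gamma/h_j>\delta-\kappa^2A.\tag{12}$$

In particular, $\gamma(1/h_j-E)>0$.

Stability now determines the sign of $\gamma$. For the contrast with $v_i=1/h_i$ and $v_j=-E$, (10) gives $0\ge\mathcal H(v)\ge h_jE^2-E$. Thus $h_jE\le1$, and consequently $\gamma>0$. All four members of (12) are then positive, and division yields

$$h_jE<\frac{\delta-A}{\delta-\kappa^2A}.$$

Since $\delta=(1-\kappa)/(1+\kappa)$, we conclude that

$$1-h_jE>\frac{(1-\kappa^2)A}{\delta-\kappa^2A}\ge\frac{(1-\kappa^2)A}{\delta}=(1+\kappa)^2A.\tag{13}$$

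Finally, let $v$ be any nonzero contrast, and set $Z=\sum_ih_iv_i^2>0$. The Cauchy–Schwarz inequality, (11) and $h_jE\le1$ give

$$v_j^2\le EZ,\qquad\Big|\sum_iv_ia_i\Big|^2\le AZ,\qquad|v_ja_j|^2\le\kappa^2AZ.$$

Therefore

$$\mathcal H(v)\le\{-1+h_jE+(1+\kappa)^2A\}Z,$$

which is negative by (13). □

LEMMA 4.2. *For each $j$, the function $G$ has exactly one stable critical point of type $j$.*

PROOF. Let $G_s$ be the function (8) for the points $\sqrt s\,\mu_1,\dots,\sqrt s\,\mu_k$. We show that the count does not depend on $s>0$, and then find it for large $s$.

At a critical point of $G_s$, (9) bounds each $|\log(r_i/r_l)|$, uniformly over bounded sets of $s$. For such $s$, the critical points therefore stay in a compact subset of $\mathcal S$.

Fix $s_0>0$. By Lemma 4.1, the stable points of $G_{s_0}$ are isolated. They form a compact set, so they are finite in number. By the implicit function theorem, each extends to a locally unique smooth branch of critical points for $s$ near $s_0$. Along the branch the Hessian stays negative definite and the type is unchanged. Every limit of stable points as $s\to s_0$ is stable, so these branches contain all stable points for $s$ near $s_0$. The number of type $j$ is thus locally constant, and hence constant on $(0,\infty)$.

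Now let $s\to\infty$, and let $q$ be stable of type $j$. Taking $v=e_i-e_j$ in (10) gives $1/q_i\ge s|\mu_i-\mu_j|^2$. Thus $q_i=O(1/s)$ for all $i\ne j$. At any point satisfying these bounds, (9) shows that the derivative of $G_s$ along $e_i-e_j$ is

$$-\log q_i-\tfrac12s|\mu_i-\mu_j|^2+O(1).\tag{14}$$

At our stable point the $q_i$, $i\ne j$, are therefore exponentially small in $s$. In particular, $q$ lies in the convex set $U_s$ of probability vectors with $0\le q_i\le s^{-2}$ for all $i\ne j$.

On $U_s\cap\mathcal S$, (10) is at most $-\{s^2-O(s)\}\sum_{i\ne j}v_i^2$. So $G_s$ is strictly concave there and has at most one critical point.

For existence, extend $G_s$ continuously to $U_s$ and take a maximizer. It cannot have $q_i=0$, since (14) tends to $+\infty$ as $q_i\downarrow0$. It cannot have $q_i=s^{-2}$, since (14) is then negative. The maximizer is thus an interior point, and it is a stable critical point of type $j$. □

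THEOREM 4.3. *Let $k\ge2$, let the means in (1) be affinely independent and let $0<t\le1$. Then $R_t$ has exactly $k$ modes. They are nondegenerate, and at every other critical point the Hessian has a positive eigenvalue. In particular, this holds for the ratio function $R$.*

PROOF. Apply Lemmas 4.1 and 4.2 with $u=t\pi$. The function $F$ has exactly $k$ stable critical points, and its Hessian is negative definite at each. Lemma 2.1 carries both statements over to $\log R_t$. □

For $t=1$, let $x_j$ be the mode whose posterior vector has type $j$. The next result ties $x_j$ to the $j$th component. It also shows that a rare component produces a very high mode.

THEOREM 4.4. *Let $k\ge2$ and let the means be affinely independent. Then, for each $j$,*

$$q_j(x_j)>\max(\pi_j,1-\pi_j),\qquad q_i(x_j)<\pi_i\quad(i\ne j),\tag{15}$$

*and*

$$R(x_j)>\max\Big\{1,\ \Big(\frac{\det T}{\det\Sigma}\Big)^{1/2}\pi_j\exp\Big(\frac{1-\pi_j}{2\pi_j}\Big)\Big\}.\tag{16}$$

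PROOF. Use standard form, and let $\prec$ denote the strict order on symmetric matrices. With $q=q(x_j)$, nondegeneracy and (4) give

$$V(q)\prec B(I+B)^{-1}\prec B.\tag{17}$$

Some affine function equals 1 at $\mu_j$ and 0 at the other means. Comparing its variances under $q$ and $\pi$ gives $q_j(1-q_j)<\pi_j(1-\pi_j)$. Since $q_j>\pi_j$, this forces $q_j>1-\pi_j$. The rest of (15) is the definition of type $j$.

For (16), multiply the means by $\sqrt s$. Let $F_s$ be the resulting function (5), and let $q(s)$ be its stable point of type $j$, which is smooth in $s$. We keep $B$ and $V$ for the unscaled means. Because $q(s)$ is critical,

$$\frac d{ds}F_s(q(s))=-\tfrac12\operatorname{tr}V(q(s))<0.$$

As $s\to\infty$, $q(s)$ tends to $e_j$ exponentially fast, by the proof of Lemma 4.2. Hence $F_s(q(s))$ decreases to $(1-\pi_j)/(2\pi_j)+\log\pi_j$. Together with Lemma 2.1, this proves the second bound in (16).

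For the first bound, consider the logarithm of the height of the mode,

$$\ell(s)=\tfrac12\log\det(I+sB)+F_s(q(s)).$$

By (17) for the scaled means,

$$\ell'(s)=\tfrac12\operatorname{tr}\{B(I+sB)^{-1}-V(q(s))\}>0.$$

It remains to show that $\ell(0+)\ge0$.

Along a subsequence, $q(s)$ converges as $s\downarrow0$ to a point $q^0\in\mathcal S$. This point is critical for $F_0$, has $r_j\ge1\ge r_i$ for $i\ne j$, and satisfies $\ell(0+)=F_0(q^0)$. By (9), $r-\log r$ takes the same value at all the $r_i$. This function is one-to-one on $(0,1]$, so the $r_i$ with $i\ne j$ are equal. Thus $q^0$ lies on the line

$$q_j=y,\qquad q_i=\pi_i(1-y)/(1-\pi_j),$$

at some $y^0\ge\pi_j$.

Let $f(y)$ be the restriction of $F_0$ to this line. Then $f(\pi_j)=f'(\pi_j)=f'(y^0)=0$, and

$$f''(y)=\frac1{\pi_j(1-\pi_j)}-\frac1{y(1-y)}.$$

On $(\pi_j,1)$, $f''$ is either negative, or first positive and then negative. It follows that $f'\ge0$ on $[\pi_j,y^0]$. Hence $\ell(0+)=f(y^0)\ge0$. □

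The next proposition marks the limits of these results.

PROPOSITION 4.5. (a) *If the means are affinely dependent, then for every $\Sigma$ there are positive weights for which $R$ has fewer than $k$ modes.*

(b) *For every $k\ge2$ and $1<t\le\infty$, there is a mixture with affinely independent means for which the number of modes of $R_t$ is not $k$.*

(c) *Suppose that $k\ge16$, the weights are equal, and the means are affinely independent with pairwise Mahalanobis distances at most 1. Then the set $\{R>1\}$ is connected.*

PROOF. (a) In standard form, $d+1<k$. Choose $d+1$ affinely independent means and give them equal weights. Give each remaining mean weight $\varepsilon$.

As $\varepsilon\to0$, $\log R$ and its derivatives converge locally uniformly to those for the $(d+1)$-component mixture. The critical points stay bounded, since they satisfy $x=Cm$. A limit of modes is stable, so by Theorem 4.3 it is one of $d+1$ nondegenerate modes. For small $\varepsilon$, $\log R$ is strictly concave on a fixed ball about each of these points. Hence there are at most $d+1$ modes.

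(b) Take equal weights and a regular simplex of means, scaled so that $B=bI$ with $0<b<1-1/t$. By (4), the origin is a nondegenerate mode, and $q(0)=\pi$. Any other mode has a nonconstant posterior vector, which has at least $k$ distinct rearrangements. By symmetry, each of them corresponds to a mode. The number of modes is therefore either 1 or at least $k+1$.

(c) For any probability vector $q$, Jensen's inequality gives

$$K(x)\ge\sum q_j\{\mu_j'x-\tfrac12|\mu_j|^2-\log(q_j/\pi_j)\}.$$

By (3) and (7), it follows that $\log R(Cm(q))\ge F(q)$. Under the hypotheses, $\operatorname{tr}V(q)\le1/2$. So whenever $\sum q_j^2\ge1/2$,

$$F(q)\ge k/4-3/4-\log k>0.$$

This applies on every edge of the simplex. By (15), it also applies on the segment from $q(x_j)$ to $e_j$. Since $x_j=Cm(q(x_j))$, all the modes are joined by paths in $\{R>1\}$. That set is bounded and open in standard form, so each of its components contains a mode. □

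**5. Applications.** Lemmas 4.1 and 4.2 also give information on the modes of the mixture density itself.

COROLLARY 5.1. *Let $k\ge2$. Write the weights in (1) as $\pi_j\propto u_j\exp\{1/(2u_j)\}$, where $u$ is a positive probability vector; such a $u$ always exists. Suppose that, for every nonzero contrast $v$,*

$$\Big(\sum v_j\mu_j\Big)'\Sigma^{-1}\Big(\sum v_j\mu_j\Big)>\sum\frac{v_j^2}{u_j}.\tag{18}$$

*Then $g$ has exactly $k$ modes.*

PROOF. The function $\psi(y)=\log y+1/(2y)$ decreases from $\infty$ on $(0,1/2]$ and has its minimum at $1/2$. Let $\pi_1$ be the smallest weight. Given $u_1\in(0,1)$, define $u_j\in(0,1/2]$ for $j>1$ by $\psi(u_j)=\psi(u_1)+\log(\pi_j/\pi_1)$. The total $\sum u_j$ is continuous in $u_1$. It tends to 0 as $u_1\to0$ and exceeds 1 for $u_1$ near 1. So a suitable $u$ exists.

Condition (18) implies affine independence, and we pass to standard form. The difference between the two sides of (18) is a positive definite quadratic form on the contrasts. In the Euclidean norm that it defines, the distinct points $\nu_j=e_j-e_k$ satisfy

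$$|\mu_i-\mu_j|^2=1/u_i+1/u_j+|\nu_i-\nu_j|^2,\qquad i\ne j.$$

Since $\operatorname{tr}V(q)=\sum_{i<j}q_iq_j|\mu_i-\mu_j|^2$, we get

$$\operatorname{tr}V(q)=\sum q_j(1-q_j)/u_j+\operatorname{tr}V_\nu(q),$$

where $V_\nu$ is formed from the $\nu_j$. Substitute this and the expression for $\pi_j$ in (5) with $t=\infty$. The result differs by a constant from (8) for the points $\nu_j$. Lemmas 2.1, 4.1 and 4.2 now apply. □

For $k=2$, let $2\lambda$ be the Mahalanobis distance between the means. Eliminating $u$ turns (18) into

$$\lambda>1,\qquad|\log(\pi_1/\pi_2)|<2\lambda\sqrt{\lambda^2-1}+2\log\big(\lambda-\sqrt{\lambda^2-1}\big).$$

This is the classical necessary and sufficient condition for bimodality [Robertson and Fryer (1969); see Holzmann and Vollmer (2008) for this form].

For equal weights and any $k$, take $u=\pi$. By (6), condition (18) then says that $\Sigma^{-1}B$ has $k-1$ eigenvalues greater than 1. In words, the variance between components exceeds the variance within components in all $k-1$ discriminant directions. The proof of Proposition 4.5(b) shows that the constant 1 cannot be lowered for any $k$.

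A second application concerns the gradient function [Lindsay (1983)], which Lindsay and Roeder (1992) used as a residual diagnostic. Suppose that one normal has been fitted to $g$, and that we add a component $\phi(\cdot;a,W)$ with a small weight. The derivative of the expected log likelihood with respect to that weight, at zero, is

$$D(a)=\int\frac{\phi(x;a,W)}{\phi(x;\bar\mu,T)}\,g(x)\,dx-1.$$

COROLLARY 5.2. *Let $k\ge2$, let the means be affinely independent and let $0\prec W\prec T$. Ignoring the directions along which it is constant, $D$ has exactly $k$ local maxima. They are nondegenerate, and $D>0$ at each.*

PROOF. Take $\bar\mu=0$. Put $H=(W^{-1}-T^{-1})^{-1}$ and $a=T(T+H)^{-1}y$. Bayes' formula, for a $N(0,T)$ variable observed with $N(0,H)$ error, gives

$$\frac{\phi(x;a,W)}{\phi(x;0,T)}=\frac{\phi(y;x,H)}{\phi(y;0,T+H)}.$$

Integrating against $g$ shows that $1+D(a)$ is the ratio function, evaluated at $y$, of the mixture (1) with $\Sigma+H$ in place of $\Sigma$. Apply Theorems 4.3 and 4.4. □

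Thus the first step of a greedy search for new components already has one local optimum for each true component, and no others. The trial covariance $W$ need not equal $\Sigma$.

Finally, normal smoothing changes $\Sigma$ and nothing else in (1). It therefore never changes the number of modes of the ratio, and a kernel estimate needs no shrinking bandwidth. Let $X_1,\dots,X_n$ be a random sample from $g$, with mean $\bar X$ and covariance $S$. Fix any positive definite $H$, and put

$$\hat R_n(x)=\frac{n^{-1}\sum_i\phi(x;X_i,H)}{\phi(x;\bar X,S+H)}.$$

We disregard shallow bumps, as in Chazal et al. (2013). Let $a$ be continuous on the ball $|x|\le\rho$. Call two points $y,y'$ of the ball *$\eta$-separated* if every path between them in the ball contains a point where $a\le\min\{a(y),a(y')\}-\eta$. Let $N(a;\rho,\eta)$ be the largest number of pairwise $\eta$-separated points.

THEOREM 5.3. *Fix a mixture (1) with $k\ge1$ affinely independent means, and fix $H$. Let $\rho_n=(\log n)^{1/4}$ and $\eta_n=n^{-1/4}$. Then $N(\hat R_n;\rho_n,\eta_n)=k$ with probability tending to 1.*

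PROOF. Let $R^H$ be the ratio function of the mixture with component covariance $\Sigma+H$. The empirical characteristic function has mean absolute error at most $n^{-1/2}$ at each point. By Fourier inversion, the numerator of $\hat R_n$ therefore has uniform error $O_P(n^{-1/2})$.

The logarithm of the denominator has error $O_P(n^{-1/2})(1+|x|^2)$. Also $1/\phi(x;\bar\mu,T+H)\le\exp\{c(1+|x|^2)\}$ for some $c$. Hence

$$\sup_{|x|\le\rho_n}|\hat R_n(x)-R^H(x)|=o_P(\eta_n).$$

When this supremum is at most $\eta_n/4$,

$$N(R^H;\rho_n,3\eta_n/2)\le N(\hat R_n;\rho_n,\eta_n)\le N(R^H;\rho_n,\eta_n/2).$$

It suffices to show that $N(R^H;\rho,\eta)=k$ for all large $\rho$ and small $\eta$. This is clear for $k=1$, when $R^H\equiv1$.

Let $k\ge2$, and let $L_0$ be the orthogonal complement of the directions along which $R^H$ is constant. The segment from a point of the ball to its projection on $L_0$ stays in the ball, and $R^H$ is constant on it. So we may work in $L_0$. There the $k$ modes are strict local maxima, and they are pairwise $\eta$-separated for all $\eta$ below a constant not depending on $\rho$. Thus $N\ge k$.

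On $L_0$, (4) shows that the gradient of $\log R^H$ is $-\Lambda x+O(1)$, with $\Lambda$ positive definite. For large $\rho$, then, $R^H$ has negative radial derivative on the boundary of the ball. Given $y$ in the ball, consider the component containing $y$ of the part of the ball where $R^H>R^H(y)-\eta$. This component is path connected. The maximum of $R^H$ over it is attained, and not on the boundary of the ball, so it is attained at a mode. Two points that lead to the same mode are not $\eta$-separated. By Theorem 4.3, $N\le k$. □

Theorem 5.3 is not uniform over the model. When components nearly coincide, their modes may be shallow or far out in the tails, and a large sample is needed to see them.
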